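# On the optimal size of embedding quantum kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedding quantum kernels compare data through overlaps of quantum states. The universality theorem of Gil-Fuster, Eisert and Dunjko asserts that any kernel can be approximated by $2^n\operatorname{tr}\{\rho(x)\rho(x')\}-1$ for some finite number $n$ of qubits. We determine how large $n$ must be. For kernels of rank $m$ with $k(x,x)\le K$, at any fixed small error, the worst case needs $\frac12\log_2m+O(1)$ qubits if $0<K\le\frac14$, and $\log_2m+O(1)$ qubits if $\frac14<K\le1$. For $K>1$ universality fails. Our embeddings are accurate on all pairs of inputs, and their size depends only on metric entropy, so Lipschitz kernels in $d$ variables need logarithmically many qubits in $d$. The lower bounds hold for arbitrary mixed states and arbitrary multiplicative prefactors, and they show that our prefactors also have optimal order. For shift-invariant kernels with efficient Fourier sampling, the construction runs in polynomial time.

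## I. Introduction

A quantum computer can compare two data points by encoding each in a quantum state and estimating the overlap [2, 3]. The resulting functions are called *embedding quantum kernels* (EQKs). Their usefulness depends on which kernels they can represent, and at what cost.

Gil-Fuster, Eisert and Dunjko [1, Theorem 1] state that for every kernel $k$ and every $\varepsilon>0$ there are a number $n$ and $n$-qubit states $\rho(x)$ such that

$$
\big|k(x,x')-2^n\operatorname{tr}\{\rho(x)\rho(x')\}+1\big|\le\varepsilon \tag{1}
$$

for almost all $x,x'$. Their proof keeps $m$ terms of the Mercer expansion, with no bound on $m$, and stores them in $\lceil\log_4(m+1)\rceil$ qubits. It also assumes that the feature vectors have unit $1$-norm, which turns out to be a real restriction. This leaves two questions: *How many qubits does universality require? How small can the prefactor of the overlap be?*

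We answer both in the worst case over kernels of rank $m$ with $k(x,x)\le K$, at fixed, sufficiently small error.

| Diagonal bound | Qubits | Smallest prefactor, on any number of qubits |
|---|---|---|
| $0<K\le 1/4$ | $\frac12\log_2m+O(1)$ | $\Theta(\sqrt m)$ |
| $1/4<K\le1$ | $\log_2m+O(1)$ | $\Theta(m)$ |
| $K>1$ | no embedding | no embedding |

Specifically, we obtain three results.

1. We prove (1) for all pairs of inputs whenever $K\le1$, with explicit bounds on $n$ in terms of metric entropy.
2. We prove the matching lower bounds. In particular, the qubit count doubles immediately above $K=1/4$, and the universality theorem of Ref. [1] needs a bound on the size of $k$.
3. For the shift-invariant and composition kernels of Ref. [1], we give efficient embeddings whose prefactor is independent of the data and is the cube root of the earlier one, up to constants.

Section II fixes notation and Section III discusses earlier work. Sections IV, V and VI contain the three results in order. We close with an outlook and a conclusion. The supporting lemmas are proved in the appendices.

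## II. Preliminaries

### A. Notation

We write $|u|$ for the Euclidean norm of a vector. The Hermitian $D\times D$ matrices form a real Hilbert space $\operatorname{Herm}(D)$, with inner product $\langle A,B\rangle=\operatorname{tr}\{AB\}$ and Frobenius norm $\|A\|$. We write $Y=Y_+-Y_-$ for the decomposition into positive and negative parts. Then $\|Y_-\|$ is the distance from $Y$ to the positive semidefinite (PSD) cone.

For a closed interval $J$, the matrix $\operatorname{clip}_J(Y)$ is obtained by moving each eigenvalue of $Y$ to the nearest point of $J$. This is the metric projection onto the convex set of matrices with spectrum in $J$. Like every such projection it is $1$-Lipschitz, and the residual $Q(Y)=Y-\operatorname{clip}_J(Y)$ satisfies

$$
\|Q(Y)-Q(Y')\|^2\le\langle Y-Y',\,Q(Y)-Q(Y')\rangle. \tag{2}
$$

For an $L$-Lipschitz function $f$ of a standard Gaussian vector $g$, we use Gaussian integration by parts, the Poincaré inequality and Gaussian concentration:

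$$
\mathbb E[g_if]=\mathbb E[\partial_if],\qquad \operatorname{Var}f\le L^2,\qquad \mathbb P[f-\mathbb Ef>t]\le e^{-t^2/(2L^2)}.
$$

### B. Kernels and embeddings

A kernel is a symmetric PSD function $k:\mathcal X\times\mathcal X\to\mathbb R$. It can be written as $k(x,x')=\langle\phi(x),\phi(x')\rangle$ for a feature map $\phi$ into a Hilbert space. Its rank is the dimension spanned by the features.

**Definition 1 (Metric entropy).** Let $N$ be the least number of points $x_1,\dots,x_N\in\mathcal X$ such that every $\phi(x)$ is within distance $\varepsilon/4$ of some $\phi(x_j)$. We set $h_\varepsilon(k)=\ln(2N)$.

The entropy is finite for continuous kernels on compact domains. If $k$ has rank $m$ and $k(x,x)\le1$, a volume argument gives

$$
h_\varepsilon(k)\le\ln2+m\ln(1+8/\varepsilon). \tag{3}
$$

If $\mathcal X\subseteq[-R,R]^d$ and $k$ is $\Lambda$-Lipschitz in each argument, then $|\phi(x)-\phi(x')|^2\le2\Lambda|x-x'|$. Hence $h_\varepsilon(k)=O(d\log(2+\Lambda R\sqrt d/\varepsilon^2))$, whatever the rank.

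An embedding is any map $\rho$ from $\mathcal X$ to density matrices. In an approximation $k\approx a\operatorname{tr}\{\rho(x)\rho(x')\}-b$, we call $a$ the *prefactor* and $b$ the *offset*. The prefactor controls the measurement cost, since the SWAP test estimates this expression to accuracy $\varepsilon$ with $O(a^2/\varepsilon^2)$ shots. Representing a unit-diagonal kernel with offset $b$ amounts to representing a kernel of diagonal $K=1/b$ with offset $1$.

## III. Related work

The closest result is the universality theorem of Ref. [1]. Later work has described the tensor structure of EQKs [4], and Ref. [5] is a recent survey. We know of no work that determines the number of qubits needed in (1).

Reducing feature dimension by random projection goes back to Johnson and Lindenstrauss [6], and is standard in quantum fingerprinting [7]. The remaining difficulty in (1) is that the states must be positive. The encoding of Ref. [1] ensures this by dividing the features by their $1$-norm, which can raise the offset to the feature dimension. Tsirelson's construction from anticommuting observables [8] has offset $1$, but uses about $m/2$ qubits. Ostrev and Vidick [9], following an idea attributed to Regev, combine it with random projection to play XOR games within $\varepsilon$ of the optimum using $\lceil1/\varepsilon\rceil$ ebits. Our Algorithm 2 adapts this idea to uniform approximation by a single embedding.

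The least size of PSD matrices with a prescribed Gram matrix is called the completely positive semidefinite rank. Exponential lower bounds are known for exact factorizations [10, 11]. Abbasi, Klingler and Netzer [12] give approximate factorizations whose size is logarithmic in the number of points and polynomial in the traces of a given exact factorization. Our Theorem 4 gives lower bounds on both size and trace at constant error.

The value $1/4$ comes from the semicircle law, which is known to determine the radius of the set of states in a typical direction [13]. We show that no structured or nonlinear embedding of dimension $o(m)$ can exceed it. The proof is guided by the intrinsic freeness principle of Bandeira, Boedihardjo and van Handel [14]. It uses the resolvent method of Haagerup and Thorbjørnsen [15]. Its last step is suggested by Lehner's formula for free norms [16] and parallels Hoory's spectral bound for irregular graphs [17]. We also use the entropic proof of Chang's inequality [18] and Lindeberg's replacement method [19].

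## IV. The universality of small quantum feature maps

We begin with the quantitative form of universality.

**Theorem 1 (Universality with few qubits).** *Let $0<\varepsilon\le1/2$. Let $k$ be a kernel with $k(x,x)\le K\le1$ for all $x$ and with finite entropy $h=h_\varepsilon(k)$. There is an $n$-qubit embedding satisfying (1) for all $x,x'\in\mathcal X$, where*

$$
n\le\frac12\log_2\frac h{\varepsilon^2}+6\qquad\text{if }K\le\frac14, \tag{4}
$$

$$
n\le\log_2\frac h{\varepsilon^2}+10+\min\Big\{\frac4\varepsilon,\ \frac{8\ln(8/\varepsilon)}{(1-K)^2}\Big\}\qquad\text{if }K\le1. \tag{5}
$$

For $K=1$ the minimum is read as $4/\varepsilon$. The proof uses two random maps from vectors in $\mathbb R^M$ to states. In both, the randomness is drawn once and shared by all inputs.

**Algorithm 1 (Clipped Gaussian embedding).** *Input:* $M,h,\varepsilon$.

1. Let $D$ be the least power of two with $D\ge16\sqrt h/\varepsilon$, and set $2^n=2D$.
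2. Draw independent $D\times D$ matrices $G_1,\dots,G_M$ from the Gaussian unitary ensemble, normalized by $\mathbb E\operatorname{tr}G_i^2=D$.
3. For $u\in\mathbb R^M$, let $T(u)=\operatorname{clip}_{[-1,1]}\big(\sum_iu_iG_i\big)$.
4. Return $\rho(u)=2^{-n}\big(I+Z\otimes T(u)\big)$, where $Z=\operatorname{diag}(1,-1)$.

**Algorithm 2 (Clifford block embedding).** *Input:* $M,h,\varepsilon,K$.

1. Let $r/2$ be the minimum in (5), rounded up. Let $L$ be the least power of two with $L\ge256h/\varepsilon^2$, and set $2^n=2^{r/2}L$.
2. Draw $r\times M$ matrices $\Omega_1,\dots,\Omega_L$ with independent $N(0,1/r)$ entries.
3. Put $y=\Omega_lu$. If the minimum in (5) equals $4/\varepsilon$, let $t_l(u)=|u|\,y/|y|$, with value $0$ when $y=0$. Otherwise let $t_l(u)=y/\max\{1,|y|\}$.
4. With anticommuting Pauli strings $\Gamma_1,\dots,\Gamma_r$ on $r/2$ qubits, return $\rho(u)=2^{-n}\bigoplus_{l=1}^L\big(I+\sum_jt_l(u)_j\Gamma_j\big)$.

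**Lemma 2 (Correctness of Algorithm 1).** *Let $\mathcal U\subset\mathbb R^M$ consist of at most $N$ vectors with $|u|^2\le1/4$, and let $h=\ln(2N)$. Algorithm 1 returns density matrices, and with probability at least $0.99$,*

$$
\big|\langle u,u'\rangle-2^n\operatorname{tr}\{\rho(u)\rho(u')\}+1\big|\le\varepsilon/2\qquad\text{for all }u,u'\in\mathcal U.
$$

**Lemma 3 (Correctness of Algorithm 2).** *The same holds for Algorithm 2 when $|u|^2\le K\le1$ on $\mathcal U$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 1.* Take $x_1,\dots,x_N$ as in Definition 1, and vectors $u_j\in\mathbb R^N$ with $\langle u_i,u_j\rangle=k(x_i,x_j)$. Fix a successful outcome of Algorithm 1 or 2 for these vectors. Define $\rho(x)=\rho(u_j)$, where $j$ is the first index with $|\phi(x)-\phi(x_j)|\le\varepsilon/4$.

The features have norm at most $1$, so replacing both arguments by their representatives changes $k$ by at most $\varepsilon/2$. Together with Lemma 2 or 3, this gives (1). The bounds on $n$ follow from $D\le32\sqrt h/\varepsilon$ and $L\le512h/\varepsilon^2$. ∎

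**Remark (Dependence on the error).** The dependence on $\varepsilon$ in (4) is nearly optimal. Alon [20] shows that a real $N\times N$ matrix with diagonal entries at least $1/2$ and other entries at most $\delta$ in modulus has rank $\Omega(\log N/(\delta^2\log(1/\delta)))$, provided $1/(2\sqrt N)\le\delta<1/4$. Let $k$ be one quarter of the identity on $N\ge\varepsilon^{-2}$ points, with $\varepsilon<1/16$. Apply Alon's bound with $\delta=4\varepsilon$ to the matrix $4(2^n\operatorname{tr}\{\rho(x)\rho(x')\}-1)$, whose rank is below $4^n$. It follows that (4) can be improved by at most $\frac12\log_2\log(1/\varepsilon)+O(1)$ qubits.

## V. The threshold for small embeddings

One family of kernels shows that Theorem 1 is optimal in $h$ for every $K$:

$$
k_{m,K}(s,s')=\frac Km\langle s,s'\rangle,\qquad s,s'\in\{\pm1\}^m.
$$

This kernel has rank $m$, diagonal $K$, and entropy at most $(m+1)\ln2$. We state the lower bound for PSD matrices without trace normalization. The choice $P_s=\sqrt a\,\rho(s)$ covers an arbitrary prefactor, in which case $(\operatorname{tr}P_s)^2=a$.

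**Theorem 4 (Lower bounds on dimension and prefactor).** *For every $K\in(0,1]$ there are $\varepsilon_K,c_K>0$ with the following property. If PSD matrices $P_s\in\operatorname{Herm}(D)$ satisfy*

$$
\big|k_{m,K}(s,s')-\operatorname{tr}\{P_sP_{s'}\}+1\big|\le\varepsilon\qquad\text{for all }s,s'\in\{\pm1\}^m \tag{6}
$$

*with $\varepsilon\le\varepsilon_K$, then*

$$
\min\Big\{D,\ \max_s(\operatorname{tr}P_s)^2\Big\}\ge
\begin{cases}c_K\sqrt m&\text{if }K\le1/4,\\ c_K\,m&\text{if }K>1/4.\end{cases}
$$

*For $K>1$ and $\varepsilon<K-1$, no PSD matrices satisfy (6).*

The proof first replaces the embedding by an affine map, and then bounds how much an almost positive affine map can vary. Given a PSD matrix $\sigma$ and Hermitian matrices $A_1,\dots,A_m$, let $X=\sum_is_iA_i$ with $s$ uniform in $\{\pm1\}^m$, and define

$$
W=\sum_i\|A_i\|^2,\qquad v=\max_{|z|=1}\Big\|\sum_iz_iA_i\Big\|^2,\qquad\Delta^2=\mathbb E\|(\sigma+X)_-\|^2. \tag{7}
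$$

Thus $W$ is the total variance of $X$, the number $v$ is its largest variance in one direction, and $\Delta$ measures the failure of positivity.

**Lemma 5 (Linearization).** *For every $\delta\in(0,1)$ there are $\varepsilon,\gamma>0$ such that the following holds for all $K\le1$. If PSD matrices $P_s$ satisfy (6) and $\sigma=\mathbb EP_s$, then there are Hermitian $A_1,\dots,A_m$ with*

$$
\|\sigma\|^2\le1+\delta,\qquad W\ge K-\delta,\qquad\Delta^2\le\delta,\qquad v\le\frac2{\gamma m}.
$$

**Proposition 6 (Variance of almost positive matrices).** *For every PSD $\sigma$ and all Hermitian $A_i$, the quantities (7) satisfy*

$$
W\le5v^{1/3}(\operatorname{tr}\sigma)^{4/3}+16\Delta\|\sigma\|+32\Delta^2. \tag{8}
$$

*Moreover, for every $\eta\in(0,1]$ there is a constant $C_\eta$, depending only on $\eta$, such that*

$$
W\le\Big(\frac14+\eta\Big)\|\sigma\|^2+C_\eta\big(\Delta^2+\sqrt v\,\operatorname{tr}\sigma\big). \tag{9}
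$$

The proofs are in Appendices B and C. Inequality (9) is the source of the threshold.

*Proof of Theorem 4.* For $K>1$, take $s'=-s$ in (6) and use $\operatorname{tr}\{P_sP_{-s}\}\ge0$. This gives $\varepsilon\ge K-1$.

For $K\le1$, we apply Lemma 5 with a value $\delta$ chosen below, and let $\varepsilon_K$ be the error it provides. We have $\operatorname{tr}\sigma\le\max_s\operatorname{tr}P_s$ and $(\operatorname{tr}\sigma)^2\le D\|\sigma\|^2\le2D$. It therefore suffices to bound $(\operatorname{tr}\sigma)^2$ from below.

If $K\le1/4$, choose $\delta$ with $33\delta+16\sqrt{2\delta}\le K/2$. Then (8) gives $K/2\le5v^{1/3}(\operatorname{tr}\sigma)^{4/3}$, so

$$
(\operatorname{tr}\sigma)^4\ge(K/10)^3\,\gamma m/2.
$$

If $K>1/4$, put $\eta=(K-\frac14)/4$ and choose $\delta$ with $(2+C_\eta)\delta\le\eta$. Then (9) gives $K\le\frac14+2\eta+C_\eta\sqrt v\operatorname{tr}\sigma$, so

$$
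(\operatorname{tr}\sigma)^2\ge2\eta^2\gamma m/C_\eta^2.\qquad∎
$$

**Corollary 7 (Optimal number of qubits).** *Fix $K\in(0,1]$ and $0<\varepsilon\le\min\{\varepsilon_K,1/2\}$. Among kernels of rank at most $m$ with $k(x,x)\le K$, the worst-case number of qubits needed to satisfy (1) everywhere is*

$$
\tfrac12\log_2m+O(1)\quad\text{if }K\le\tfrac14,\qquad\qquad\log_2m+O(1)\quad\text{if }K>\tfrac14.
$$

*The same holds among kernels of entropy at most $m$. The implied constants depend only on $K$ and $\varepsilon$.*

*Proof.* Combine Theorem 1 and (3) with Theorem 4. ∎

The same two theorems give the prefactors in the table of Section I. The failure for $K>1$ also occurs under the almost-everywhere convention of Ref. [1]. Indeed, for $\varepsilon<K-1$, the kernel $K\cos(x-x')$ on $[0,\pi]$ lies below $-1-\varepsilon$ on a set of positive measure.

**Remark (Fixed offset).** Theorem 4 fixes the ratio of diagonal to offset before the error is chosen, and this order matters. For unit feature vectors, the pure states $\sqrt{1-\varepsilon}\oplus\sqrt\varepsilon\,\phi(x)$ achieve error $O(\varepsilon)$ with prefactor $O(1/\varepsilon)$ in any dimension. Their offset, however, grows like $1/\varepsilon$.

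## VI. Shift-invariant and composition kernels

The matrices in Algorithm 1 are small enough to be computed classically. This gives an efficient version of (4) under the sampling hypothesis of Ref. [1]. We count arithmetic operations, eigendecompositions and arbitrary two-qubit gates at their usual polynomial cost, and ignore finite precision.

**Corollary 8 (Polynomial run-time).** *Let $k(x-x')$ be a continuous shift-invariant kernel on $\mathbb R^d$ with $k(0)=1$ and $|\partial_i^2k(0)|\le B$. Suppose its spectral probability measure can be sampled in time $\operatorname{poly}(d)$. For some $h=O(d\log(2+Rd\sqrt B/\varepsilon))$, a randomized algorithm produces, with probability at least $0.9$, an embedding with $2^n=O(\sqrt h/\varepsilon)$ and*

$$
\big|k(x-x')-4\big(2^n\operatorname{tr}\{\rho(x)\rho(x')\}-1\big)\big|\le\varepsilon\qquad\text{for all }x,x'\in[-R,R]^d.
$$

*The algorithm and each state preparation take time $\operatorname{poly}(d,h,1/\varepsilon)$.*

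*Proof.* Write $k(x-x')=\mathbb E\cos\langle\omega,x-x'\rangle$ with $\omega$ drawn from the spectral measure. Since $\mathbb E|\omega|^2\le dB$, we have $|\phi(x)-\phi(x')|^2\le dB|x-x'|^2$. Rounding the inputs toward zero on a grid of mesh $\mu=\varepsilon/(6d\sqrt B)$ thus changes $k$ by at most $\varepsilon/3$. The grid has at most $N=\lceil2+2R/\mu\rceil^d$ points. Put $h=\ln(2N)$.

Draw $O(h/\varepsilon^2)$ frequencies $\omega_j$. Let $z(x)$ be the unit vector proportional to $(\cos\langle\omega_j,x\rangle,\sin\langle\omega_j,x\rangle)_j$, as in random Fourier features [21]. By Hoeffding's inequality and a union bound, with probability $0.99$ the inner products of these vectors approximate $k$ within $\varepsilon/3$ on the grid.

Apply Lemma 2 to the vectors $z(x)/2$, with $\varepsilon/6$ in place of $\varepsilon$. After multiplication by $4$, this adds an error of at most $\varepsilon/3$. The grid is never enumerated. For each input we diagonalize one matrix of size $O(\sqrt h/\varepsilon)$ and prepare a purification of $\rho(x)$ with $O(4^n)$ gates [22]. ∎

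A composition kernel is a Gaussian kernel evaluated on preprocessed inputs $f(x)$. Applying the corollary on a box containing the range of $f$ covers the composition kernels of Ref. [1], including the projected quantum kernel [23], at the additional cost of evaluating $f$.

For comparison, Algorithm 3 of Ref. [1] uses $M=\tilde O(d/\varepsilon^2)$ Fourier features. It has a data-dependent prefactor of order $M^{3/2}$ and a data-dependent offset of order $M$. Corollary 8 has a fixed prefactor of order $M^{1/2}$ and offset $4$. The number of SWAP tests per kernel entry falls from $\tilde O(d^3/\varepsilon^8)$ to $\tilde O(d/\varepsilon^4)$.

The offset $4$ is optimal at this size. The kernel $\frac1d\sum_i\cos(x_i-x_i')$ satisfies the hypotheses of the corollary and restricts to $k_{d,1}$ on $\{0,\pi\}^d$. By Theorem 4 with $K=1/b$, any fixed offset $1\le b<4$ forces both dimension and prefactor to be $\Omega(d)$ at small error.

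## VII. Outlook

Our bounds match in rank and entropy at every fixed small error. We have not shown that the dependence on $\varepsilon$ in (5) is optimal. Our constants $\varepsilon_K$ and $c_K$ also deteriorate quickly as $K$ decreases to $1/4$, and it would be interesting to find their true behavior there.

The lower bounds concern the geometry of quantum states and use no complexity assumption. They do not address Question 1 of Ref. [1], which asks whether an efficient algorithm for evaluating a kernel can always be turned into an efficient embedding.

## VIII. Conclusion

Universality in the form (1) holds exactly up to diagonal $K=1$, and its cost is governed by the metric entropy of the kernel. Up to $K=1/4$, an $n$-qubit embedding can accommodate entropy of order $4^n$, the number of parameters of a density matrix. Above $1/4$, positivity reduces this to order $2^n$ in the worst case, however the states and the prefactor are chosen.

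## Appendix A: Mapping vectors to quantum states

*Proof of Lemma 2.* The matrix $Z\otimes T(u)$ is a traceless Hermitian contraction. Hence $\rho(u)$ is a state, and

$$
2^n\operatorname{tr}\{\rho(u)\rho(u')\}-1=D^{-1}\operatorname{tr}\{T(u)T(u')\}.
$$

Write $G(u)=\sum_iu_iG_i$, so that $D^{-1}\mathbb E\operatorname{tr}\{G(u)G(u')\}=\langle u,u'\rangle$.

We first bound the effect of clipping. Let $\mathrm{Cat}_p\le4^pp^{-3/2}$ be the Catalan numbers, and define $b_p$ by $D^{-1}\mathbb E\operatorname{tr}G_1^{2p}=b_p\,\mathrm{Cat}_p$. The Harer–Zagier recursion [24, Section 3.3] states that

$$
b_0=b_1=1,\qquad b_{p+1}=b_p+\frac{p(p+1)}{4D^2}\,b_{p-1}.
$$

Thus $b_p$ is nondecreasing, and $b_p\le\exp(p^3/(12D^2))$. For $p=\lceil D^{2/3}\rceil$ this gives $b_p\le2$.

The matrix $G(u)$ is distributed as $|u|G_1$, with $|u|\le1/2$. Since $(t-1)_+\le t^p/p$ for $t\ge0$,

$$
D^{-1}\mathbb E\|G(u)-T(u)\|^2\le\frac{b_p\,\mathrm{Cat}_p}{4^pp^2}\le2p^{-7/2}\le\frac2{D^2}.
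$$

Also $\|T(u)\|^2\le D$ and $\mathbb E\|G(u)\|^2\le D/4$. By Cauchy–Schwarz and $h\ge\ln2$,

$$
\big|D^{-1}\mathbb E\operatorname{tr}\{T(u)T(u')\}-\langle u,u'\rangle\big|\le3/D\le\varepsilon/4.
$$

Each $\sqrt D\,G_i$ is a standard Gaussian vector in $\operatorname{Herm}(D)$. As a function of these vectors, $T(u)$ is $1/(2\sqrt D)$-Lipschitz, so $D^{-1}\operatorname{tr}\{T(u)T(u')\}$ is $1/D$-Lipschitz. The probability that some pair deviates from its mean by more than $\varepsilon/4$ is therefore at most

$$
2N^2e^{-D^2\varepsilon^2/32}\le2N^2e^{-8h}\le1/128.\qquad∎
$$

*Proof of Lemma 3.* The matrix $\sum_jt_j\Gamma_j$ is traceless and has square $|t|^2I$. Since $|t_l(u)|\le1$, each $\rho(u)$ is a state, and

$$
2^n\operatorname{tr}\{\rho(u)\rho(u')\}-1=\frac1L\sum_l\langle t_l(u),t_l(u')\rangle.
$$

The summands are independent and lie in $[-1,1]$. By Hoeffding's inequality, all these averages are within $\varepsilon/4$ of their means, except with probability $2N^2e^{-L\varepsilon^2/32}\le1/128$. It remains to show that the bias is at most $\varepsilon/4$. Write $y=\Omega_1u$ and $t=t_1(u)$, and use primes for $u'$.

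Consider first the rule $t=|u|y/|y|$. By homogeneity we may assume $|u|=|u'|=1$. Put $\alpha=\mathbb E|y|$ and $e=t-\alpha y$. Then

$$
\mathbb E\langle e,y\rangle=0,\qquad\mathbb E|e|^2=1-\alpha^2=\operatorname{Var}|y|\le1/r.
$$

The vector $y'-\langle u,u'\rangle y$ is centered and independent of $y$. Hence $\mathbb E\langle e,y'\rangle=0$, and likewise $\mathbb E\langle y,e'\rangle=0$. It follows that $\mathbb E\langle t,t'\rangle=\alpha^2\langle u,u'\rangle+\mathbb E\langle e,e'\rangle$, so the bias is at most $2/r\le\varepsilon/4$.

For the other rule, put $\kappa=1-\sqrt K\ge(1-K)/2$. Gaussian concentration gives $\mathbb P[|y|>1+\tau]\le e^{-r(\kappa+\tau)^2/2}$. Therefore

$$
\mathbb E|y-t|^2\le e^{-r\kappa^2/2}\int_0^\infty2\tau e^{-r\tau^2/2}\,d\tau\le e^{-r\kappa^2/2}.
$$

By Cauchy–Schwarz, the bias is at most $2e^{-r\kappa^2/4}\le\varepsilon/4$. ∎

## Appendix B: Linearizing an embedding

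*Proof of Lemma 5.* Assume $\varepsilon\le1/2$. Expand $P_s=\sum_{S\subseteq[m]}F_S\prod_{i\in S}s_i$ with Hermitian coefficients, so that $F_\emptyset=\sigma$. Write $F_i=F_{\{i\}}$ and $w_j=\sum_{|S|=j}\|F_S\|^2$.

Let $(s_i,s_i')$ be independent pairs of uniform signs with correlation $t$. Averaging (6) shows that

$$
f(t):=\mathbb E\operatorname{tr}\{P_sP_{s'}\}=\sum_jw_jt^j
$$

is within $\varepsilon$ of $1+Kt$. Consequently,

$$
|w_0-1|\le\varepsilon,\qquad\sum_{j\ge2}w_j\le2\big(f(1)-2f(\tfrac12)+f(0)\big)\le8\varepsilon,\qquad K-10\varepsilon\le w_1\le2.
$$

The covariance operator $T\mapsto\sum_i\langle F_i,T\rangle F_i$ on $\operatorname{Herm}(D)$ has trace $w_1$. Let $\Pi$ project onto its leading $\min\{\lfloor\gamma m\rfloor,D^2\}$ eigenvectors, and put $A_i=F_i-\Pi F_i$. Then $v\le2/(\gamma m)$. With $\xi=\sum_i\|\Pi F_i\|^2$, Parseval's identity and the positivity of $P_s$ give

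$$
W=w_1-\xi,\qquad\Delta^2\le\mathbb E\|P_s-\sigma-X\|^2\le8\varepsilon+\xi. \tag{10}
$$

It remains to show that $\xi$ is small. The points $\Pi P_s$ lie in a ball of radius $2$ in dimension at most $\gamma m$. Cover this ball by at most $(1+4/\gamma)^{\gamma m}$ balls of radius $\gamma$, and let $J=J(s)$ label the first one containing $\Pi P_s$. The law of total variance gives

$$
\xi\le\mathbb E\|\Pi(P_s-\sigma)\|^2\le\gamma^2+\mathbb E\big\|\mathbb E[P_s\mid J]\big\|^2-\|\sigma\|^2.
$$

Averaging (6) over pairs $s,s'$ drawn independently conditional on $J$ now yields

$$
\xi\le\gamma^2+2\varepsilon+\frac Km\,\mathbb E\big|\mathbb E[s\mid J]\big|^2.
$$

A random sign with mean $\mu$ has Shannon entropy at most $\ln2-\mu^2/2$. By subadditivity of entropy,

$$
\tfrac12\,\mathbb E\big|\mathbb E[s\mid J]\big|^2\le m\ln2-\operatorname{Ent}(s\mid J)=\operatorname{Ent}(J)\le\gamma m\ln(1+4/\gamma).
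$$

Thus $\xi\le\gamma^2+2\varepsilon+2\gamma\ln(1+4/\gamma)$. Choose $\gamma$ and $\varepsilon$, depending only on $\delta$, so that this bound plus $10\varepsilon$ is at most $\delta$. The lemma then follows from (10). ∎

## Appendix C: The variance of almost positive matrices

We keep the notation (7). The first lemma treats a matrix $\sigma$ with a single scale. The second controls the entries of $X$ that connect different scales.

**Lemma C.1 (One scale).** *For every $\eta\in(0,1]$ there is a constant $C'_\eta$ such that, whenever $0\preceq\sigma\preceq I$ in $\operatorname{Herm}(D)$,*

$$
W\le\tfrac14\|\sigma\|^2+\eta D+C'_\eta\big(\Delta^2+\sqrt v\,D\big).
$$

*Proof.* Put $\beta=\Delta^2/D+\sqrt v$ and $\varphi(t)=\operatorname{dist}(t,[0,2])^2$. All implied constants in this proof are absolute.

*Step 1: a crude bound.* We have $2I-(\sigma+X)=(\sigma-X)+2(I-\sigma)$. Adding a PSD matrix cannot increase the distance to the PSD cone, and $-X$ has the same distribution as $X$. Therefore

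$$
\mathbb E\operatorname{tr}\varphi(\sigma+X)\le2\Delta^2,\qquad W\le\mathbb E\|\sigma+X\|^2\le8D+4\Delta^2.
$$

For any $\beta_0>0$, this proves the lemma in the range $\beta\ge\beta_0$, with $C'_\eta=4+8/\beta_0$. If $\beta=0$, then $W=0$. It now suffices to show that for $0<\beta\le1$,

$$
W\le\tfrac14\|\sigma\|^2+\tfrac34\eta D+O(\eta^{-3}\beta^{1/6}D), \tag{11}
$$

because we can choose $\beta_0$ so that the last term is at most $\eta D/4$ for $\beta\le\beta_0$. Note that $W\le12D$ when $\beta\le1$.

*Step 2: Gaussian coefficients.* Convolve $\varphi$ with a smooth symmetric probability density, rescaled to have support in $[-\theta,\theta]$. Since $\varphi$ is convex and $\varphi'$ is $2$-Lipschitz, the resulting function $\psi$ satisfies $\varphi\le\psi\le\varphi+\theta^2$ and $\sup|\psi'''|=O(1/\theta)$.

Let $Y$ and $A$ be Hermitian, and work in an eigenbasis of $Y$, with eigenvalues $\mu_a$. The divided-difference formula for derivatives of matrix functions [25, Chapter V] gives

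$$
\frac{d^3}{dt^3}\operatorname{tr}\psi(Y+tA)\Big|_{t=0}=2\sum_{a,b,c}\psi'[\mu_a,\mu_b,\mu_c]\,A_{ab}A_{bc}A_{ca}.
$$

The second divided differences of $\psi'$ are bounded by $\frac12\sup|\psi'''|$, and $\sum_{a,b,c}|A_{ab}A_{bc}A_{ca}|\le\|A\|^3$. So this derivative is $O(\|A\|^3/\theta)$, uniformly in $Y$.

Replace the signs $s_i$ by independent standard Gaussians $g_i$, one at a time. The first two moments agree, and $\|A_i\|\le\sqrt v$. By Taylor's theorem, $\mathbb E\operatorname{tr}\psi(\sigma+X)$ changes in total by $O(\sqrt v\,W/\theta)=O(\beta D/\theta)$.

From now on let $Y=\sigma+\sum_ig_iA_i$ and $Q=Y-\operatorname{clip}_{[0,2]}(Y)$. Taking $\theta=\beta^{1/3}$, we obtain

$$
\mathbb E\|Q\|^2\le2\Delta^2+\theta^2D+O(\beta D/\theta)=O(\beta^{2/3}D). \tag{12}
$$

The matrix $Q$ is Lipschitz in $g$, and (2) gives $\|\partial_iQ\|^2\le\langle A_i,\partial_iQ\rangle$ almost everywhere. Integration by parts and Cauchy–Schwarz then yield

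$$
\sum_i\mathbb E\|\partial_iQ\|^2\le\mathbb E\Big\langle\sum_ig_iA_i,\,Q\Big\rangle=O(\beta^{1/3}D). \tag{13}
$$

*Step 3: a resolvent identity.* Define

$$
R=\big(\operatorname{clip}_{[0,2]}(Y)+\eta I\big)^{-1},\qquad G=\mathbb ER,\qquad H=G^{-1},\qquad\Phi(T)=\sum_iA_iTA_i.
$$

Then $I/3\preceq R\preceq I/\eta$ and $0\prec H\preceq3I$. Moreover,

$$
(Y+\eta I)R=I+QR,\qquad\partial_iR=-R(A_i-\partial_iQ)R.
$$

Multiply the first identity by $H^2$, take expected traces, and integrate by parts in each $g_i$. Writing $\Phi(R)=\Phi(G)+\Phi(R-G)$ gives

$$
\operatorname{tr}\{H\Phi(G)\}=\operatorname{tr}\{H(\sigma+\eta I)\}-\operatorname{tr}H^2-e_1+e_2-e_3, \tag{14}
$$

where

$$
e_1=\mathbb E\operatorname{tr}\{H^2QR\},\quad e_2=\sum_i\mathbb E\operatorname{tr}\{H^2A_iR(\partial_iQ)R\},\quad e_3=\mathbb E\operatorname{tr}\{H^2\Phi(R-G)R\}.
$$

By Cauchy–Schwarz, (12) and (13), we have $|e_1|=O(\eta^{-1}\beta^{1/3}D)$ and $|e_2|=O(\eta^{-2}\beta^{1/6}D)$.

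To bound $e_3$, observe that $g\mapsto R$ is $\sqrt v/\eta^2$-Lipschitz in the Frobenius norm, and that $\Phi$ is self-adjoint. Let $(E_b)$ be an orthonormal basis of $\operatorname{Herm}(D)$. The Poincaré inequality gives

$$
\mathbb E\|\Phi(R-G)\|^2=\sum_b\operatorname{Var}\langle\Phi(E_b),R\rangle\le\frac v{\eta^4}\sum_b\|\Phi(E_b)\|^2=\frac v{\eta^4}\sum_{i,j}\langle A_i,A_j\rangle^2\le\frac{v^2W}{\eta^4}.
$$

Here we used $\sum_bE_bTE_b=(\operatorname{tr}T)I$, and the fact that the Gram matrix of the $A_i$ has trace $W$ and largest eigenvalue $v$. Hence $|e_3|\le9\eta^{-3}v\sqrt{DW}=O(\eta^{-3}\beta^2D)$.

*Step 4: completing the square.* In an eigenbasis of $H$, with eigenvalues $\nu_a>0$,

$$
\operatorname{tr}\{H\Phi(G)\}=\sum_{i,a,b}\frac12\Big(\frac{\nu_a}{\nu_b}+\frac{\nu_b}{\nu_a}\Big)|(A_i)_{ab}|^2\ge W.
$$

On the other side of (14),

$$
\operatorname{tr}\{H(\sigma+\eta I)\}-\operatorname{tr}H^2\le\tfrac14\|\sigma+\eta I\|^2\le\tfrac14\|\sigma\|^2+\tfrac34\eta D.
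$$

This proves (11). ∎

**Lemma C.2 (Entries between scales).** *Let $\sigma=\operatorname{diag}(\lambda_a)$ be PSD. There is a symmetric matrix $(q_{ab})$, with nonnegative entries and row sums at most $1$, such that for every set $\mathcal S$ of index pairs,*

$$
\sum_{(a,b)\in\mathcal S}\mathbb E|X_{ab}|^2\le2\sum_{(a,b)\in\mathcal S}\lambda_a\lambda_bq_{ab}+16\Delta\|\sigma\|+32\Delta^2.
$$

*Proof.* Put $Q=(\sigma+X)_-+(\sigma-X)_-$ and $T=\sigma+Q$. Then $\mathbb E\|Q\|^2\le4\Delta^2$ and $-T\preceq X\preceq T$. Hence $X=T^{1/2}UT^{1/2}$ for a Hermitian contraction $U$ that depends on $s$.

The matrix $V=T^{1/2}-\sigma^{1/2}$ is PSD, because the square root is operator monotone. From $Q=V^2+V\sigma^{1/2}+\sigma^{1/2}V$ we get $\operatorname{tr}\{V^2Q\}\ge\operatorname{tr}V^4$, and so $\|V^2\|\le\|Q\|$.

Let $\tilde X=\sigma^{1/2}U\sigma^{1/2}$. Then $X-\tilde X=VUT^{1/2}+\sigma^{1/2}UV$. Hölder's inequality for Schatten $4$-norms gives

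$$
\|X-\tilde X\|\le\|V^2\|^{1/2}\big(\|T\|^{1/2}+\|\sigma\|^{1/2}\big)\le2\|Q\|^{1/2}\big(\|\sigma\|+\|Q\|\big)^{1/2}.
$$

Thus $\mathbb E\|X-\tilde X\|^2\le8\Delta\|\sigma\|+16\Delta^2$. The claim follows with $q_{ab}=\mathbb E|U_{ab}|^2$, using $|X_{ab}|^2\le2|\tilde X_{ab}|^2+2|(X-\tilde X)_{ab}|^2$. ∎

*Proof of Proposition 6.* Work in an eigenbasis of $\sigma$, and note that $W=\sum_{a,b}\mathbb E|X_{ab}|^2$.

For (8), fix $t>0$. At most $(\operatorname{tr}\sigma)/t$ eigenvalues exceed $t$. The Hermitian matrices supported on these indices form a space of dimension at most $(\operatorname{tr}\sigma)^2/t^2$, and $X$ has variance at most $v$ in each direction. Every other pair of indices satisfies $\lambda_a\lambda_b\le t(\lambda_a+\lambda_b)$. Lemma C.2 therefore gives

$$
W\le v(\operatorname{tr}\sigma)^2/t^2+4t\operatorname{tr}\sigma+16\Delta\|\sigma\|+32\Delta^2.
$$

Take $t=(v\operatorname{tr}\sigma)^{1/3}$, or let $t\to0$ if this value is zero.

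For (9), put $\ell=6/\eta$ and draw $\zeta$ uniformly from $[0,\ell)$. Group the indices with $\lambda_a>0$ by the value of $\lfloor(\ln\lambda_a+\zeta)/\ell\rfloor$. Let $\mathcal S$ be the set of all pairs that do not lie in a common group. Two positive eigenvalues are separated with probability at most $|\ln(\lambda_a/\lambda_b)|/\ell$, and

$$
\lambda_a\lambda_b\,|\ln(\lambda_a/\lambda_b)|\le\tfrac12(\lambda_a^2+\lambda_b^2).
$$

We can thus fix $\zeta$ so that $\sum_{\mathcal S}\lambda_a\lambda_bq_{ab}\le\|\sigma\|^2/\ell$.

Let $\sigma_j$ be the diagonal block of $\sigma$ on group $j$, with size $D_j$ and largest eigenvalue $\tau_j$. Let $W_j,v_j,\Delta_j$ be the quantities (7) for this block and the corresponding blocks of the $A_i$. Clearly $v_j\le v$. Also $\sum_j\Delta_j^2\le\Delta^2$, because the diagonal blocks of $(\sigma+X)_+$ are PSD.

Divide block $j$ by $\tau_j$ and apply Lemma C.1 with $\eta'=\eta e^{-2\ell}/3$. Scaling back gives

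$$
W_j\le\tfrac14\|\sigma_j\|^2+\eta'\tau_j^2D_j+C'_{\eta'}\big(\Delta_j^2+\sqrt v\,\tau_jD_j\big).
$$

Eigenvalues within a group differ by a factor of at most $e^\ell$. Hence $\sum_j\tau_j^2D_j\le e^{2\ell}\|\sigma\|^2$ and $\sum_j\tau_jD_j\le e^\ell\operatorname{tr}\sigma$. Summing over $j$ and applying Lemma C.2 to $\mathcal S$, we find

$$
W\le\Big(\frac14+\frac{2\eta}3\Big)\|\sigma\|^2+16\Delta\|\sigma\|+32\Delta^2+C'_{\eta'}\big(\Delta^2+e^\ell\sqrt v\,\operatorname{tr}\sigma\big).
$$

Finally, $16\Delta\|\sigma\|\le\frac\eta3\|\sigma\|^2+\frac{192}\eta\Delta^2$, which gives (9). ∎
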